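\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\cF{{\cal F}}\def\cG{{\cal G}}\def\cK{{\cal K}}\def\cM{{\cal M}}
\def\cN{{\cal N}}\def\cP{{\cal P}}\def\cW{{\cal W}}\def\cX{{\cal X}}\def\cY{{\cal Y}}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\DD{\widehat{\mathbb D}}
\def\emp{{\mathsf P}}\def\sA{{\mathsf A}}\def\wh#1{\widehat{#1}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Exact High-Rate Asymptotics for\\ Loss-Preserving Compression of Training Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Raginsky's approach to learning under communication constraints, an encoder that sees only the outputs of a training sample replaces them with a rate-$R$ surrogate. Its distortion is the largest error in the empirical loss of any allowed predictor, for the worst distribution in a given family. We ask how this distortion behaves at high rate, and which features of the learning problem govern it. For $r$-dimensional outputs, smooth models and possibly discontinuous losses, we show under a nondegeneracy condition that it is asymptotic to $\gamma e^{-2R/r}$, and we determine $\gamma$. Only the proper scoring rules in the absolutely convex hull of the conditional losses contribute to it. For classification losses, the constant involves half of the differential entropy that appears in Shannon's formula. For half-spaces in the Gaussian linear model with weights of norm at most $W$, it equals $W/(4\pi\sqrt e)$ in every input dimension, and the natural Gaussian test channel wastes a quarter of a nat.
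\end{abstract}

\section{Introduction}

Consider an i.i.d.\ training sample whose inputs $X^n$ are held by a learner and whose outputs $Y^n$ are held by a remote encoder. The distribution is an unknown member of a family $\cP$, and the losses of the available predictors form a class $\cF$. Raginsky \cite{Rag09} proposed that the encoder send surrogate outputs $\wh Y^n$, chosen so that the average of every $f\in\cF$ over $(X^n,\wh Y^n)$ is close to its true expectation. The smallest error attainable at rate $R$ is a distortion-rate function $\DD(\cP,\cF,R)$, and he showed that an excess loss of $4\DD(\cP,\cF,R)$ is achievable.

That paper does not evaluate $\DD$. It gives a lower bound, obtained by revealing the distribution to the encoder, and, for finite output alphabets, an upper bound that need not tend to zero as $R$ grows. In ordinary source coding, the working answer at high rate is Shannon's expression $\frac{r}{2\pi e}e^{2h(Y)/r}e^{-2R/r}$ for the mean squared error in $\R^r$. We ask what takes its place here. The criterion constrains only averages, so errors of opposite sign can cancel, and the distortion can vanish at a finite rate even when $Y$ is continuous. Any answer must therefore explain which parts of $\cP$ and $\cF$ prevent such cancellation.

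We show that the obstruction is a proper scoring rule. Each pair $(P,f)$ defines a kernel $k(y,u)=\E_P[f(X,u)|Y=y]$, the expected loss when the true output is $y$ and the reported one is $u$. Among the absolutely convex combinations of these kernels, consider those for which the truthful report $u=y$ is optimal. Their largest mean log-curvature determines the exact high-rate constant (Theorem~\ref{thm:main}). We compute this constant for squared loss, for classification, and for the hardest losses that are affine in the input, which come from an optimal transport map. A preliminary step is a single-letter formula for $\DD$ on general alphabets (Theorem~\ref{thm:single}). It closes the gap left in \cite{Rag09} for all families that are compact in the variational norm.

For a known source, single-letter formulas are due to Kramer and Savari \cite{KS07} for finite alphabets and to Raginsky \cite{Rag13} for standard Borel spaces. Dembo and Weissman \cite{DW03} treated unknown noisy sources under an additive distortion measure, and Theorem~\ref{thm:single} has the same form as their finite-alphabet result. The closest high-rate result is that of Linder and Zamir \cite{LZ99}, who found the asymptotics for one smooth, nonnegative, locally quadratic distortion measure. Our formula reduces to theirs in that case. For the related problem of blind compression of distributions in variational distance, Anshu, Leung and Touchette \cite{ALT19} gave bounds on the rate at finite error. Kartowsky and Tal \cite{KT17} found the worst-case power law for the mutual information lost in quantizing a channel. We know of no earlier exact high-rate result for an empirical-process criterion, even with a known source.

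The difficulty is that one code must control infinitely many distortion measures, which may be signed and discontinuous. Our test channels add a small amount of noise with a location-dependent covariance, and they also mislabel a vanishing fraction of the sample on purpose. The mislabeling costs no rate in the limit, and it neutralizes every kernel that is not proper. Our lower bounds concern $\DD$. They are not converses for learning schemes that do not produce a surrogate sample.

\section{Preliminaries and problem formulation}

Let $\cX$ and $\cY$ be standard Borel spaces, and let $\cP$ be a family of distributions on $\cX\times\cY$. Let $\cF$ be a countable class of measurable functions $\cX\times\cY\to[0,B]$. For a signed measure $\mu$, put $\|\mu\|_\cF=\sup_{f\in\cF}|\int f\,d\mu|$. Then $\|\mu\|_\cF\le B\|\mu\|_V$, where $\|\cdot\|_V$ is the variational ($L^1$) norm. Empirical measures are denoted by $\emp$, and logarithms are natural.

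As in \cite{Rag09}, we assume that $\cF$ is a Glivenko--Cantelli class for every distribution $\mu$. In particular,
$$
e_N(\mu):=\E\|\emp_{Z^N}-\mu\|_\cF\to0\qquad\text{when } Z_1,Z_2,\ldots\text{ are i.i.d.\ with law }\mu .
$$
Coupling the samples shows that each $e_N$ is $2B$-Lipschitz in $\|\cdot\|_V$. Hence the convergence is uniform on $\|\cdot\|_V$-compact sets.

The object of study is
$$
\DD(\cP,\cF,R)=\lim_{n\to\infty}\ \inf_{\wh Y^n}\ \sup_{P\in\cP}\E_P\big\|\emp_{(X^n,\wh Y^n(Y^n))}-P\big\|_\cF ,
$$
where the infimum is over maps $\cY^n\to\cY^n$ with at most $e^{nR}$ values. The limit exists by subadditivity, since codes can be concatenated.

Let $\cN$ be the set of $Y$-marginals of $\cP$, and let $\cP_\nu=\{P\in\cP:P_Y=\nu\}$. For a channel $Q$ from $\cY$ to $\cY$, with input $Y$ and output $U$, we write $I(\nu,Q)$ for $I(Y;U)$ when $Y\sim\nu$, and $PQ$ for the law of $(X,U)$ when $(X,Y)\sim P$. A channel is {\em finite} if it has finitely many output letters and depends on $y$ only through a finite partition.

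Fix a version of each conditional distribution $P_{X|Y}$, and define the {\em kernels}
$$
k_{P,f}(y,u)=\int f(x,u)\,P_{X|Y}(dx|y).
$$
They express the effect of a channel on the losses:
\begin{equation}
\|PQ-P\|_\cF=\sup_{f\in\cF}\big|\E[k_{P,f}(Y,U)-k_{P,f}(Y,Y)]\big| .
\label{eq:kernel}
\end{equation}

\section{Coding theorems}

\subsection{A single-letter formula}

\begin{theorem}\label{thm:single}
If $\cP$ is compact in $\|\cdot\|_V$ and $R>0$, then
\begin{equation}
\DD(\cP,\cF,R)=\sup_{\nu\in\cN}\ \inf_{Q:\,I(\nu,Q)\le R}\ \sup_{P\in\cP_\nu}\|PQ-P\|_\cF .
\label{eq:single}
\end{equation}
The infimum may be restricted to finite channels with $I(\nu,Q)<R$.
\end{theorem}

\begin{proof}
Denote the right-hand side by $D$.

{\em Converse.} Fix a code and $\nu\in\cN$. Let $T$ be an independent uniform index in $\{1,\ldots,n\}$, and let $Q$ be the conditional law of $\wh Y_T$ given $Y_T$. As in \cite[Thm.~3]{Rag09}, $nR\ge\sum_tI(Y_t;\wh Y_t)\ge nI(\nu,Q)$. The channel $Q$ is the same for every $P\in\cP_\nu$, and the mean of $\emp_{(X^n,\wh Y^n)}$ is $PQ$. Jensen's inequality gives $\DD\ge D$.

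{\em Reduction to finite channels.} Let $I(\nu,Q)\le R$. We modify $Q$ three times. Each modification changes $\sup_{\cP_\nu}\|PQ-P\|_\cF$ by as little as we wish.

First, mix $Q$ with a constant channel, so that $I(\nu,Q)<R$.

Second, let $\mu$ be the law of $U$. The law of $(Y,U)$ has a density with respect to $\nu\times\mu$. Average this density over the rectangles formed by a finite partition of $\cY$. This keeps the marginals and does not increase the information. By martingale convergence, the change in $L^1$ is small for a suitable partition. The channel now picks a cell $j$ at random according to the cell of $Y$, and draws $U$ from $\mu_j=\mu(\cdot|j)$. Thus $PQ$ is a mixture of products $P_j\times\mu_j$.

Third, replace each $\mu_j$ by the empirical law $\mu_j'$ of $N$ draws from it. This does not increase the information. By Jensen's inequality, $\E\|P_j\times(\mu_j'-\mu_j)\|_\cF\le e_N(P_j\times\mu_j)\to0$. So some realization works for all $P$ in a given finite net of $\cP_\nu$. This suffices, because $P\mapsto\|PQ-P\|_\cF$ is $2B$-Lipschitz for every $Q$.

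{\em Achievability.} Fix $\eta>0$. For each $\nu$, choose a finite channel $Q_\nu$ with $I(\nu,Q_\nu)<R$ and $\|PQ_\nu-P\|_\cF<D+\eta$ on $\cP_\nu$. The marginals of those $P\in\cP$ that violate the last inequality form a compact set not containing $\nu$. Hence there are a finite partition $\Pi_\nu$ and a $\delta_\nu>0$ such that
\begin{equation}
P\in\cP,\quad\|P_Y-\nu\|_{\Pi_\nu}<3\delta_\nu\quad\Longrightarrow\quad\|PQ_\nu-P\|_\cF<D+\eta ,
\label{eq:nbhd}
\end{equation}
where $\|\cdot\|_\Pi$ is the variational norm on the cells of $\Pi$. After refining $\Pi_\nu$ and decreasing $\delta_\nu$, we may assume that $Q_\nu$ is constant on cells, and that $I(\cdot,Q_\nu)$ is bounded by a number less than $R$ within distance $2\delta_\nu$ of $\nu$.

Finitely many of the neighborhoods of radius $\delta_\nu$ cover $\cN$. Index them by $i$, let $\Pi$ refine all the $\Pi_i$, and let $C_t$ be the cell of $\Pi$ containing $Y_t$. The encoder has two stages:
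\begin{itemize}
\item {\em selection} --- take the first $i$ with $\|\emp_{Y^n}-\nu_i\|_{\Pi_i}<2\delta_i$, and output a fixed word if there is none;
\item {\em covering} --- output a word $\wh Y^n$, depending only on $C^n$, whose joint type with $C^n$ is within $O(1/n)$ of $\emp_{C^n}\times Q_i$.
\end{itemize}
By type covering \cite{CK11}, $\exp\{nI(\emp_{C^n},Q_i)+O(\log n)\}$ words suffice for each type. The rate is therefore at most $R$ for large $n$.

Let $N_{cu}$ count the indices with $(C_t,\wh Y_t)=(c,u)$. Given $C^n$, the corresponding inputs are i.i.d.\ with law $P_c=P(X\in\cdot\,|Y\in c)$. With $\tilde P=\sum_{c,u}(N_{cu}/n)\,P_c\times\delta_u$, we get
$$
\E\|\emp_{(X^n,\wh Y^n)}-\tilde P\|_\cF\le\E\sum_{c,u}\frac{N_{cu}}n\,e_{N_{cu}}(P_c\times\delta_u)\le B\eta+o(1)
$$
uniformly in $P$. Indeed, cells with $P_Y(c)<\eta/|\Pi|$ contribute at most $B\eta$, and the remaining laws $P_c$ range over a compact set. With probability tending to one uniformly in $P$, an index $i$ is selected and the premise of (\ref{eq:nbhd}) holds for it. On this event $\|\tilde P-PQ_i\|_V\le\|\emp_{Y^n}-P_Y\|_\Pi+O(1/n)$. Hence $\DD\le D+(1+B)\eta$.
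\end{proof}

\subsection{Assumptions and proper kernels}

From now on $\cY$ is an open convex subset of $\R^r$, while $\cX$ remains arbitrary. We write $|S|$ for the volume of $S\subset\R^r$, and ``a.e.'' refers to Lebesgue measure. We call $(\cP,\cF)$ {\em regular} if the following hold.
\begin{itemize}
\item[(A1)] $\cP$ is compact in $\|\cdot\|_V$. Each $\nu\in\cN$ has a positive density $\rho$ on $\cY$ and finite differential entropy $h(\nu)$. These densities are equicontinuous on compact sets and have uniformly bounded second moments.
\item[(A2)] For some $L$, every function $k_{P,f}(\cdot,u)$ has gradient and Hessian of norm at most $L$, and its Hessian is $L$-Lipschitz.
\item[(A3)] The functions $f(x,\cdot)$ are uniformly Riemann integrable. That is, if a closed cube in $\cY$ is divided into $m^r$ equal cubes $S_i$, then $\sup_{f,x}\sum_i|S_i|\osc_{S_i}f(x,\cdot)\to0$ as $m\to\infty$.
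\end{itemize}
Condition (A2) holds for every $\cF$ if the maps $y\mapsto P_{X|Y=y}$ have three uniformly bounded derivatives in $\|\cdot\|_V$. Condition (A3) holds for losses that are equicontinuous in $y$, and also for indicators of convex sets. Kernels need not be continuous in $u$.

Let $\cK_\nu$ be the closure, under pointwise convergence, of the convex hull of $\{\pm k_{P,f}:P\in\cP_\nu,\ f\in\cF\}$. This set is convex, and it is compact by Tychonoff's theorem. Derivatives of a kernel always act on its first argument. The {\em envelope} of $k\in\cK_\nu$ is $\phi_k(y)=\inf_uk(y,u)$. Borrowing a term from the theory of scoring rules \cite{GR07}, we call $k$ {\em proper} if $k(y,y)=\phi_k(y)$ for a.e.\ $y$. The zero kernel is proper.

We use Alexandrov's theorem \cite[Ch.~6]{EG92}: a concave function has a second-order Taylor expansion a.e., and the Hessian in that expansion is the density of the absolutely continuous part of its distributional Hessian $D^2$, which is a negative semidefinite measure.

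\begin{lemma}\label{lem:kernels}
Let $(\cP,\cF)$ be regular and $\nu\in\cN$.
\begin{enumerate}
\item[(a)] Every $k\in\cK_\nu$ satisfies (A2), and $u\mapsto k(\cdot,u)\in C^2_{\rm loc}(\cY)$ is continuous at a.e.\ $u$.
\item[(b)] If $\zeta$ is continuous and integrable and $|\alpha|\le2$, then $k\mapsto\int\zeta(u)\,\partial^\alpha k(u,u)\,du$ is continuous on $\cK_\nu$.
\item[(c)] If $k$ is proper, then $\nabla\phi_k(y)=\nabla k(y,y)$ a.e., and $\sA_k:=\nabla^2k(y,y)\,dy-D^2\phi_k$ is a positive semidefinite measure. Its absolutely continuous part has density
$$
A_k(y)=\nabla^2k(y,y)-\nabla^2\phi_k(y),
$$
and $\Lambda(k):=\E_\nu\log\det A_k(Y)$ is well defined in $[-\infty,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cW$ be the set of functions $\cY\to[-B,B]$ that obey the bounds in (A2). It is compact in $C^2_{\rm loc}$, so pointwise and $C^2_{\rm loc}$ convergence agree on it, and $k(\cdot,u)\in\cW$ for all $k\in\cK_\nu$. Compactness also gives, for each compact $S\subset\cY$ and $\eta>0$, finitely many points $y_l$ and a constant $C$ such that
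$$
\|w-w'\|_{C^2(S)}\le\eta+C\sum_l|w(y_l)-w'(y_l)|,\qquad w,w'\in\cW .
$$
The bound on the oscillation sums in (A3) is preserved by averaging, by change of sign and by pointwise limits. It therefore holds for each $k(y_l,\cdot)$. So the oscillation sums of $u\mapsto k(\cdot,u)\in C^2(S)$ tend to zero uniformly on $\cK_\nu$, which proves (a). It also shows that the integral in (b) is a uniform limit of Riemann sums, each of which is continuous in $k$.

For (c), note that $\phi_k$ is $L$-Lipschitz and $\phi_k(y)-L|y|^2/2$ is concave. For a.e.\ $y$, the nonnegative function $k(\cdot,y)-\phi_k$ vanishes at $y$ and has a second-order expansion there. Its gradient at $y$ is thus zero, and its Hessian $A_k(y)$ is positive semidefinite. So is the singular part of $-D^2\phi_k$. Integration along coordinate lines bounds $\int\tr A_k$ over the part of $\cY$ in any unit cube by $3rL$. By Jensen's inequality,
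$$
\E\log(1+\tr A_k(Y))\le\log\int_\cY(1+\tr A_k(y))e^{-|y|^2}dy+\E|Y|^2-h(\nu)<\infty .
$$
Hence the positive part of $\log\det A_k$ is integrable.
\end{proof}

We call $A_k$ the {\em curvature} of $k$. If $k$ is smooth and proper, then $k(y,y+x)-k(y,y)=\frac12x^TA_k(y)x+o(|x|^2)$. Finally, $\nu$ is {\em nondegenerate} if some $k_0\in\cK_\nu$ and some $C<\infty$ satisfy
\begin{equation}
k_0(y,u)-k_0(y,y)\ge e^{-C(1+|y|^2)}\min\{|y-u|^2,1\},\qquad y,u\in\cY .
\label{eq:nondeg}
\end{equation}

\subsection{The high-rate constant}

\begin{theorem}\label{thm:main}
Let $(\cP,\cF)$ be regular, and put
$$
\gamma_\nu=\frac r{4\pi e}\ \sup_{k\in\cK_\nu\ {\rm proper}}\exp\left\{\frac{2h(\nu)+\E_\nu\log\det A_k(Y)}r\right\}.
$$
Then
\begin{equation}
\limsup_{R\to\infty}e^{2R/r}\,\DD(\cP,\cF,R)\le\sup_{\nu\in\cN}\gamma_\nu ,
\label{eq:upper}
\end{equation}
and the limit inferior is at least $\gamma_\nu$ for every nondegenerate $\nu$. In particular, if every $\nu$ with $\gamma_\nu>0$ is nondegenerate, then
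$$
\lim_{R\to\infty}e^{2R/r}\,\DD(\cP,\cF,R)=\sup_{\nu\in\cN}\gamma_\nu .
$$
\end{theorem}

Nondegeneracy cannot simply be dropped. If $X=Y$ is uniform on $(-1,1)$ and the only loss is $(x^2-y^2)^2$, the sign of $Y$ need not be sent. Applying (\ref{eq:upper}) to $|Y|$ then gives the smaller bound $\gamma_\nu/4$.

\begin{proof}[Proof of the lower bound]
Fix a nondegenerate $\nu$ and a proper $k\in\cK_\nu$ with $\Lambda(k)>-\infty$. For $0<s<1$, the kernel $(1-s)k+sk_0$ is proper. Its envelope is $(1-s)\phi_k+s\phi_{k_0}$, so its curvature is at least $(1-s)A_k$. Since $s$ can be arbitrarily small, we may replace $k$ by this mixture. Then $d(y,u):=k(y,u)-\phi_k(y)$ is bounded below by the right-hand side of (\ref{eq:nondeg}), with a larger $C$. Write $A=A_k$.

For a finite channel $Q$, the functional $k'\mapsto\E[k'(Y,U)-k'(Y,Y)]$ is continuous on $\cK_\nu$, by (A2) and Lemma~\ref{lem:kernels}(b). So (\ref{eq:kernel}) and Theorem~\ref{thm:single} give
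\begin{equation}
\DD(\cP,\cF,R)\ge\inf\{\E\,d(Y,U):\ Q\text{ finite},\ I(\nu,Q)\le R\}.
\label{eq:reduce}
\end{equation}
We bound the right-hand side using two Laplace estimates.

{\em A global estimate.} On the unit lattice cube with corner $j\in{\mathbb Z}^r$, we have $d(y,u)\ge\theta_j\min\{|y-u|^2,1\}$ with $\theta_j=e^{-C'(1+|j|^2)}$. For $\lambda>0$, the integral of $e^{-\lambda d(\cdot,u)}$ over this cube is at most $(\pi/\lambda\theta_j)^{r/2}+e^{-\lambda\theta_j}$, which is at most a constant times $(\lambda\theta_j)^{-r/2}$. Let $g_0$ equal $c\,e^{-|j|^2}\theta_j^{r/2}$ on this cube. If $c>0$ is small enough, then
\begin{equation}
\sup_u\int_\cY g_0(y)e^{-\lambda d(y,u)}dy\le(2\pi/\lambda)^{r/2}\quad\text{for all }\lambda>0,\qquad \E|\log g_0(Y)|<\infty .
\label{eq:global}
\end{equation}

{\em A sharp local estimate.} By Lemma~\ref{lem:kernels} and the theorems of Lusin and Egorov, there are compact sets $S\subset\cY$, with $\nu(S)$ arbitrarily close to one, that have three properties. The restriction of $A$ to $S$ is continuous and positive definite. The map $u\mapsto k(\cdot,u)$, defined on all of $\cY$, is continuous at every point of $S$. The second-order expansion of $\phi_k$ holds uniformly over base points in $S$. We claim that
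\begin{equation}
\limsup_{\lambda\to\infty}\ \sup_u\ \lambda^{r/2}\int_S\sqrt{\det A(y)}\,e^{-\lambda d(y,u)}dy\le(2\pi)^{r/2}.
\label{eq:local}
\end{equation}

Take $\lambda_n\to\infty$ and arbitrary points $u_n$. By the lower bound on $d$, the region $|y-u_n|>T/\sqrt{\lambda_n}$ contributes an amount whose limit superior tends to zero as $T\to\infty$. So fix $T$, and consider the remaining ball. Passing to a subsequence, we may assume that it contains a point $y_n\in S$ and that $y_n\to y_*\in S$. Then $u_n\to y_*$ as well, and $\nabla^2k(y_n,u_n)-\nabla^2\phi_k(y_n)\to A(y_*)$. Therefore, locally uniformly in $x\in\R^r$,
$$
0\le\lambda_n\,d\big(y_n+x/\sqrt{\lambda_n},\,u_n\big)=a_n+\langle v_n,x\rangle+\tfrac12x^TA(y_*)x+o(1)
$$
for some $a_n\ge0$ and $v_n\in\R^r$. Our ball lies in $\{|x|\le2T\}$. Nonnegativity on $\{|x|\le4T\}$ gives $4T|v_n|\le a_n+O(1)$. If $a_n\to\infty$, the exponent thus tends to infinity uniformly on the ball, and the contribution vanishes. Otherwise $(a_n,v_n)$ converges along a subsequence. The limiting exponent is then a nonnegative quadratic on $\R^r$ with Hessian $A(y_*)$, and the limiting contribution is at most $(2\pi)^{r/2}$. This proves (\ref{eq:local}).

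{\em Conclusion.} Fix $\eta>0$, and put $g=\sqrt{\det A}\,I_S+\eta g_0$. Choose $S$ so large that $\E\log g(Y)\ge\Lambda(k)/2-\eta$. For large $\lambda$, (\ref{eq:global}) and (\ref{eq:local}) give $\int g\,e^{-\lambda d(\cdot,u)}\le e^{2\eta}(2\pi/\lambda)^{r/2}$ for every $u$. Gibbs' inequality, applied to $h(Y|U)$, now yields
$$
R\ge I(Y;U)\ge h(\nu)+\frac{\Lambda(k)}2-3\eta+\frac r2\log\frac\lambda{2\pi}-\lambda\,\E\,d(Y,U).
$$
The choice $\lambda=2\pi e\exp\{(2R-2h(\nu)-\Lambda(k)+6\eta)/r\}$ gives $\E\,d(Y,U)\ge r/(2\lambda)$ for large $R$. Insert this in (\ref{eq:reduce}), let $R\to\infty$ and then $\eta\to0$, and take the supremum over $k$.
\end{proof}

For the upper bound we need a crude channel that works for any output distribution. It will handle the small part of the source left over by the main construction. Its proof uses Minty's device of quantizing the sum of two vectors, which Eckstein and Nutz \cite{EN22} used, together with a martingale cancellation, to bound the cost of entropic optimal transport.

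\begin{lemma}\label{lem:crude}
There is a $C_1=C_1(r,L)$ with the following property. If $\mu$ is a distribution on $\cY$ with second moment $V$, and $0<\epsilon<1$, then some channel $Q$ satisfies
$$
I(\mu,Q)\le\frac r2\log\frac{1+V}\epsilon+C_1,\qquad\big|\E[k(Y,U)-k(Y,Y)]\big|\le C_1\epsilon\quad\text{for all }k=k_{P,f},
$$
where $Y\sim\mu$.
\end{lemma}

\begin{proof}
The index of the unit lattice cube containing $Y$ has entropy at most $\frac r2\log(1+V)+O_r(1)$. Conditioning on it, we may assume that $\mu$ is carried by one cube, with corner $y_0$.

Let $b:\cY\to\R^r$ be measurable with $|b|\le1$. Let $J=J(Y)$ record the cell of $Z=Y+b(Y)$ in a grid of cubes of diameter $\sqrt\epsilon$. It takes at most $N=O_r(\epsilon^{-r/2})$ values. Since $\langle v,v'\rangle\le\frac14|v+v'|^2$,
$$
\E\langle b(Y),Y-\E[Y|J]\rangle=\E\langle b(Y)-\E[b(Y)|J],\,Y-\E[Y|J]\rangle\le\tfrac14\E|Z-\E[Z|J]|^2\le\epsilon/4 .
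$$
The functions $b$ form the unit ball of the dual of $L^1(\mu;\R^r)$. By the Hahn--Banach theorem, there are therefore finitely many $N$-valued quantizers $J_i$ and convex weights $t_i$ with $\E|Y-\sum_it_i\E[Y|J_i]|\le\epsilon$.

Pick $i$ with probability $t_i$, and draw $U$ from $\mu$ conditioned on the cell $J_i(Y)$. Then $I(Y;U)\le\log N$, the pair $(Y,U)$ is exchangeable, and $\E|U-\E[Y|U]|\le\epsilon$. Exchangeability gives
$$
\E|Y-U|^2=2\E\langle U-y_0,U-\E[Y|U]\rangle\le2\sqrt r\,\epsilon
$$
and $\E k(Y,Y)=\E k(U,U)$. Expanding $k(\cdot,U)$ around $U$, we obtain
$$
|\E[k(Y,U)-k(U,U)]|\le L\,\E|\E[Y|U]-U|+\tfrac L2\E|Y-U|^2\le L(1+\sqrt r)\epsilon .\qedhere
$$
\end{proof}

We now describe the main test channels. A {\em design} for $\nu$ consists of:
\begin{itemize}
\item {\em noise} --- finitely many nonzero smooth functions $\beta_j\ge0$, with disjoint compact supports in $\cY$ and $\beta:=\sum_j\beta_j<\rho$, together with positive definite matrices $\Sigma_j$;
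\item {\em mislabeling} --- a continuous function $\zeta\ge0$ with compact support in $\cY$, together with a point $u_0\in\cY$.
\end{itemize}
Put $p_j=\int\beta_j$ and $p_0=1-\int\beta>0$. For a constant $C_0$ specified below, define
\begin{align*}
\sigma&=-\int\beta\log\beta-\frac12\sum_jp_j\log\det\Sigma_j+C_0p_0\log\frac e{p_0},\\
\Delta(k)&=\frac12\sum_j\int\tr\Big(\Sigma_j\nabla_y^2[\beta_j(y)k(y,u)]\big|_{y=u}\Big)du+\int\zeta(y)[k(y,u_0)-k(y,y)]\,dy+C_0p_0 .
\end{align*}
By Lemma~\ref{lem:kernels}, $\Delta$ is a continuous affine functional on $\cK_\nu$.

\begin{lemma}\label{lem:design}
There is a $C_0$, depending only on $r$, $L$ and the moment bound in (A1), for which the following holds. Fix a design for $\nu$, let $\nu_n\to\nu$ in $\cN$, and let $\epsilon_n\to0$. Then there are channels $Q_n$ such that, with $Y\sim\nu_n$,
$$
I(\nu_n,Q_n)\le\sigma-\frac r2\log(2\pi e\epsilon_n)+o(1),\qquad\E[k(Y,U)-k(Y,Y)]\le\epsilon_n\big(\Delta(k)+o(1)\big),
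$$
uniformly over $k=\pm k_{P,f}$ with $P\in\cP$ and $f\in\cF$.
\end{lemma}

\begin{proof}
By (A1), the densities $\rho_n$ converge to $\rho$ locally uniformly. For large $n$ we can thus write $\rho_n=\sum_j\beta_j+\epsilon_n\zeta+\rho_n'$ with $\rho_n'\ge0$. Given $Y$, draw a component $J$ of this mixture from its posterior distribution.

On the component $\beta_j$, output $U=Y+\sqrt{\epsilon_n}\,\xi$ with $\xi\sim N(0,\Sigma_j)$. If this point is outside $\cY$, output $u_0$ instead; accordingly, set $k(y,u)=k(y,u_0)$ for $u\notin\cY$. With $G_u(y)=\beta_j(y)k(y,u)$, this component contributes
$$
\int_{\R^r}\E\big[G_u(u-\sqrt{\epsilon_n}\,\xi)-G_u(u)\big]du=\frac{\epsilon_n}2\int\tr\big(\Sigma_j\nabla^2G_u(u)\big)du+O(\epsilon_n^{3/2})
$$
to the distortion. Here we used Taylor's formula and (A2) for $u$ within distance one of the support of $\beta_j$, and a Gaussian tail bound for the other $u$. Differential entropy is upper semicontinuous under weak convergence with bounded second moments, so
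$$
I(Y;U|J=j)\le h(\beta_j/p_j)-\tfrac12\log\det(2\pi e\epsilon_n\Sigma_j)+o(1).
$$

On the component $\epsilon_n\zeta$, output $u_0$. This carries no information given $J$, and it contributes $\epsilon_n$ times the second term of $\Delta(k)$.

The component $\rho_n'$ has mass $p_0-O(\epsilon_n)$ and conditional second moment $O(1/p_0)$. On it, use Lemma~\ref{lem:crude} with $\epsilon=\epsilon_n$.

Adding the contributions gives the distortion bound. The rate bound follows from $I(Y;U)\le H(J)+I(Y;U|J)$, since $H(J)\to-\sum_{j\ge0}p_j\log p_j$ and $p_jh(\beta_j/p_j)=p_j\log p_j-\int\beta_j\log\beta_j$.
\end{proof}

\begin{lemma}\label{lem:reply}
Let $\Gamma>2\pi e\gamma_\nu$. For each $k\in\cK_\nu$ there is a design with $\sigma<0$ and $\Delta(k)<\Gamma$.
\end{lemma}

\begin{proof}
Suppose first that $k$ is proper, and take $\zeta=0$. We have $k(u,u)=\phi_k(u)$ and $\nabla k(u,u)=\nabla\phi_k(u)$ a.e. Expanding the product in $\Delta$ and integrating by parts gives
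\begin{equation}
\Delta(k)=\frac12\sum_j\int\beta_j\tr(\Sigma_j\,d\sA_k)+C_0p_0 .
\label{eq:parts}
\end{equation}
By the definition of $\gamma_\nu$, there is an $s>0$ with $sr/2<\Gamma$ and $h(\nu)+\frac12\Lambda(k)<\frac r2\log s$.

Let $S\subset\cY$ be a finite union of closed dyadic cubes, and put $q=1-\nu(S)$. Choose $S$ large, and then $\tau>0$ small, so that $sr/2+C_0q<\Gamma$ and
\begin{equation}
\int_S\Big[-\log\rho+\frac12\log\det(A_k+\tau I)-\frac r2\log s\Big]\rho\,dy+C_0q\log\frac eq<0 .
\label{eq:offset}
\end{equation}
Divide $S$, up to a null set, into open dyadic cubes $S_j$ of side $2^{-l}$. Set
$$
M_j=\frac{\sA_k(S_j)}{|S_j|}+\tau I,\qquad\Sigma_j=sM_j^{-1}.
$$
Choose $\beta_j$ supported in $S_j$, with $\beta_j<\inf_{S_j}\rho$, in such a way that $\beta\to\rho I_S$ in $L^1$ as $l\to\infty$. Since $\sA_k$ is positive semidefinite, the $j$th integral in (\ref{eq:parts}) is at most $sr\,\nu(S_j)$. Thus $\Delta(k)\le sr/2+C_0p_0<\Gamma$ for large $l$.

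By Lebesgue differentiation, the step function with values $M_j$ converges a.e.\ to $A_k+\tau I$. Its log-determinant is uniformly integrable on $S$, because $M_j\succeq\tau I$ and the trace is bounded in $L^1$. Hence $\sigma$ converges to the left-hand side of (\ref{eq:offset}), and it is negative for large $l$.

Now suppose that $k$ is not proper. By Lemma~\ref{lem:kernels}(a), the function $y\mapsto k(y,y)$ has a continuity point $y_0$ with $k(y_0,y_0)>\phi_k(y_0)$. So for some $u_0$, we have $k(y,u_0)<k(y,y)$ on a neighborhood of $y_0$. Start from the design just constructed for the zero kernel, and let $\zeta$ be a large multiple of a bump supported in this neighborhood. This leaves $\sigma$ unchanged and makes $\Delta(k)$ negative.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $R_n\to\infty$ realize the limit superior, and put $\epsilon_n=e^{-2R_n/r}/(2\pi e)$. Choose $\nu_n$ that attains the outer supremum in (\ref{eq:single}) at rate $R_n$ to within $o(\epsilon_n)$. Passing to a subsequence, assume that $\nu_n\to\nu\in\cN$. Fix $\Gamma>2\pi e\gamma_\nu$.

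By Lemma~\ref{lem:reply} and the compactness of $\cK_\nu$, there are finitely many designs with $\sigma_i<0$ and $\max_{k\in\cK_\nu}\min_i\Delta_i(k)<\Gamma$. The minimax theorem gives convex weights $t_i$ such that $\bar\Delta=\sum_it_i\Delta_i$ is less than $\Gamma$ on all of $\cK_\nu$. Let $Q_n$ be the corresponding mixture of the channels from Lemma~\ref{lem:design}. Mutual information is convex in the channel, so $I(\nu_n,Q_n)\le R_n$ for large $n$. By (\ref{eq:kernel}), there are $P_n\in\cP_{\nu_n}$, $f_n\in\cF$ and signs such that
$$
\DD(\cP,\cF,R_n)\le\epsilon_n\big(\bar\Delta(\pm k_{P_n,f_n})+o(1)\big).
$$
Along a further subsequence, $P_n\to P\in\cP_\nu$. For all $f$ and $u$,
$$
\int|k_{P_n,f}(y,u)-k_{P,f}(y,u)|\,\nu(dy)\le2B\|P_n-P\|_V .
$$
Since $\rho>0$, the $L^1(\nu)$ metric induces the $C^2_{\rm loc}$ topology on the compact set $\cW$. So these differences tend to zero in $C^2_{\rm loc}$, uniformly in $f$ and $u$. It follows that $\bar\Delta(\pm k_{P_n,f_n})=\bar\Delta(\pm k_{P,f_n})+o(1)\le\Gamma+o(1)$. Letting $\Gamma\downarrow2\pi e\gamma_\nu$ proves (\ref{eq:upper}).
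\end{proof}

\subsection{Regression}

Let $\cY$ be bounded, and let $\cF$ consist of the losses $|g(x)-y|^2$ for $g$ in a uniformly bounded class $\cG$. Define the {\em bias} $b_{P,g}(y)=\E_P[g(X)|Y=y]-y$. Let $c_\nu\in[0,1]$ be the largest $c$ such that $(c,0)$ lies in the pointwise closed convex hull of the pairs $\pm(1,b_{P,g})$, with $P\in\cP_\nu$ and $g\in\cG$.

\begin{corollary}
If $(\cP,\cF)$ is regular, then
$$
\lim_{R\to\infty}e^{2R/r}\,\DD(\cP,\cF,R)=\frac r{2\pi e}\sup_{\nu\in\cN}c_\nu\,e^{2h(\nu)/r}.
$$
\end{corollary}

\begin{proof}
As $k$ ranges over $\cK_\nu$, the differences $k(y,u)-k(y,y)$ are exactly the functions $c|u-y|^2-2\langle u-y,b(y)\rangle$ with $(c,b)$ in the hull above. By (A2), each $b$ is continuous. Since $\cY$ is open, $k$ is proper if and only if $b=0$ and $c\ge0$. In that case $A_k=2cI$, and (\ref{eq:nondeg}) holds when $c>0$.
\end{proof}

Thus Shannon's constant is multiplied by a factor that measures how cheaply an unbiased estimator of $Y$ can be assembled from $\cG$. If every $c_\nu$ is zero, the distortion is $o(e^{-2R/r})$.

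Biases under different distributions may offset each other, so the lower bound of \cite[Thm.~3]{Rag09} can miss the answer entirely. Let $Y$ be uniform on $(0,1)$, let $X=Y\pm1$ under $P_\pm$, and let $g(x)=x$ be the only predictor. For either distribution alone, the constant output $\frac12\pm(1-\sqrt{11/12})$ preserves the expected loss exactly. That lower bound is therefore zero at every rate. For the pair we have $c_\nu=1$, and $\DD\sim e^{-2R}/(2\pi e)$.

\subsection{Classification}

Let $r=1$. Suppose that classifiers $g:\cX\to\{0,1\}$ from a countable class $\cG$ will be used to predict whether $Y$ exceeds a threshold, which is chosen after encoding. To preserve their confusion matrices, take
$$
\cF=\big\{I_{\{g(x)=i,\ y>t\}}:\ g\in\cG,\ i\in\{0,1\},\ t\in{\mathbb Q}\big\}.
$$
Let $\cM_\nu$ be the set of functions $m(y)=P(g(X)=i|Y=y)$ with $P\in\cP_\nu$, and put $\kappa_\nu(y)=\sup_{m\in\cM_\nu}|m'(y)|$.

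\begin{corollary}\label{cor:class}
If $(\cP,\cF)$ is regular, then
\begin{equation}
\gamma_\nu\le\frac1{4\pi e}\exp\big\{h(\nu)+\E_\nu\log\kappa_\nu(Y)\big\}.
\label{eq:half}
\end{equation}
Suppose in addition that every $m\in\cM_\nu$ is monotone, and that $\rho(y)$ and $\kappa_\nu(y)$ are at least $e^{-C(1+y^2)}$ for some $C$. Then equality holds and $\nu$ is nondegenerate.
\end{corollary}

\begin{proof}
Write $\kappa=\kappa_\nu$, which is Lipschitz by (A2), and fix $0<\eta<1$. For $t_0<\dots<t_N$ in $\cY$, each kernel $m(y)I_{\{u>t\}}$ satisfies
$$
\sum_i\frac{|\partial k(t_i,t_i)-\partial k(t_i,t_{i-1})|}{\kappa(t_i)+\eta}\le1,
$$
because at most one term is nonzero. This inequality extends to $\cK_\nu$. Let $k$ be proper, and choose the $t_i$ among the points where $\phi_k'(t)=\partial k(t,t)$. Then
$$
\int_{t_{i-1}}^{t_i}A_k\le\sA_k\big((t_{i-1},t_i)\big)=\partial k(t_i,t_{i-1})-\partial k(t_i,t_i)+\int_{t_{i-1}}^{t_i}\big[\partial^2k(u,u)-\partial^2k(u,t_{i-1})\big]du .
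$$
As the partition of a compact interval is refined, the absolute values of the last integrals sum to $o(1)$, by Lemma~\ref{lem:kernels}(a). Hence $\int_\cY A_k/(\kappa+\eta)\le1$. Jensen's inequality gives $\Lambda(k)\le\E\log(\kappa+\eta)-h(\nu)$. Letting $\eta\to0$ proves (\ref{eq:half}).

For the reverse inequality we mix elementary threshold scores, as in Schervish's representation of scoring rules \cite{Sch89}. The set $\cM_\nu$ is closed under $m\mapsto1-m$, so countably many of the open sets $\{m'>(1-\eta)\kappa\}$ cover $\cY$. We can therefore select measurably a nondecreasing $m_t\in\cM_\nu$ with $a_t:=m_t'(t)>(1-\eta)\kappa(t)$. Put
$$
k(y,u)=\int_\cY[m_t(t)-m_t(y)]\,I_{\{u>t\}}\,\rho(t)\,dt .
$$
The bracket equals $m_t(t)(1-m_t(y))-(1-m_t(t))m_t(y)$, an absolutely convex combination of members of $\cM_\nu$. Thus $k\in\cK_\nu$. Moreover,
$$
k(y,u)-k(y,y)=\int_y^u[m_t(t)-m_t(y)]\rho(t)\,dt\ge0,
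$$
so $k$ is proper. We have $m_t(t)-m_t(y)=a_t(t-y)+O((t-y)^2)$. Expanding in $y$ around a Lebesgue point $u$ of $t\mapsto a_t\rho(t)$ gives $A_k(u)=a_u\rho(u)$ a.e. Hence $\Lambda(k)\ge\log(1-\eta)+\E\log\kappa-h(\nu)$.

Finally, monotonicity and (A2) give $|m_t(t)-m_t(y)|\ge a_t^2|t-y|/(2L)$ for $|t-y|\le1$. Integrating this bound yields (\ref{eq:nondeg}).
\end{proof}

In the case of equality, the exponent in (\ref{eq:half}) is the differential entropy of $\tilde Y=\int^Y\kappa_\nu$, which is the output measured on the scale seen by the classifiers. The constant is therefore $e^{h(\tilde Y)}/(4\pi e)$, whereas Shannon's constant for $\tilde Y$ is $e^{2h(\tilde Y)}/(2\pi e)$.

As an example, let $Y=\langle w,X\rangle+Z$, where $X\sim N(0,I_d)$ and $Z\sim N(0,1)$ are independent and $w$ is unknown with $|w|\le W$. Let $\cG$ consist of the half-spaces with rational coefficients. Then $\cF$ is a Vapnik--Chervonenkis class. The marginal $\nu=N(0,1+|w|^2)$ determines $|w|$. Each $m\in\cM_\nu$ has the form $\Phi(\alpha y+\alpha')$, where $\Phi$ is the standard normal distribution function and $|\alpha|\le|w|/\sqrt{1+|w|^2}$. The extreme slope can be approached together with any intercept. Hence the pair is regular, and
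$$
\kappa_\nu\equiv\frac{|w|}{\sqrt{2\pi(1+|w|^2)}},\qquad e^{h(\nu)}=\sqrt{2\pi e(1+|w|^2)} .
$$
Theorem~\ref{thm:main} and Corollary~\ref{cor:class} give, for every $d$ and every $W>0$,
$$
\DD(\cP,\cF,R)\sim\frac W{4\pi\sqrt e}\,e^{-2R}.
$$

Compare this with the Gaussian test channel of rate $R$ that preserves $\nu$. It multiplies the correlation between $Y$ and any linear function of $X$ by $\sqrt{1-e^{-2R}}$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner. So for $|w|=W$ this channel has distortion asymptotic to $We^{-2R}/(4\pi)$. It loses a factor $\sqrt e$, that is, a quarter of a nat per sample.

\subsection{The hardest affine losses}

The halving of the entropy also occurs for vector outputs. Let $\cX,\cY\subset\R^r$ be bounded, and let $\cP=\{P\}$ satisfy (A1) and $\E_P[X|Y=y]=y$ for all $y$. For instance, $Y$ may list $r$ of the probabilities of $r+1$ classes, with $X$ the corresponding indicators of a class drawn from them. Fix a symmetric convex body $K\subset\R^r$. Call $\cF$ {\em admissible} if $(\cP,\cF)$ is regular and every $f\in\cF$ has the form $a(y)+\langle x,b(y)\rangle$ with $b(y)\in K$. The bound $B$ may depend on $\cF$.

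\begin{corollary}
With $\nu=P_Y$,
$$
\sup_{\cF\ {\rm admissible}}\ \limsup_{R\to\infty}e^{2R/r}\,\DD(\cP,\cF,R)=\frac r{4\pi e}\big(e^{h(\nu)}|K|\big)^{1/r}.
$$
The supremum is approached by classes that consist of a single loss, and for these the limit exists.
\end{corollary}

\begin{proof}
Every $k\in\cK_\nu$ is affine in $y$ with slope in $K$. If $k$ is proper, then $-\phi_k$ is convex, has gradient in $K$, and has Hessian $A_k$. The integral of the Hessian determinant of a convex function is at most the volume of the image of its subdifferential \cite[Ch.~4]{Vil03}. So $\int\det A_k\le|K|$, and Jensen's inequality gives $\Lambda(k)\le\log|K|-h(\nu)$. This proves the upper bound.

By the theorems of Brenier and McCann \cite[Thms.~2.12 and 4.8]{Vil03}, there is a convex $\psi$ whose gradient carries $\nu$ to the uniform distribution on $K$, and $\det\nabla^2\psi=|K|\rho$ a.e. Take $\delta>0$ with $\delta\cY\subset K$, and let $\psi_s(y)=(1-s)\psi(y)+s\delta|y|^2/2$ for $0<s<1$. Define
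$$
f(x,y)=C-\psi_s(y)-\langle\nabla\psi_s(y),x-y\rangle ,
$$
where $\nabla\psi_s$ is a measurable choice of subgradient and $C$ makes $f$ nonnegative. This subgradient lies in $K$ and is continuous a.e., so $\{f\}$ is admissible. The kernel $k=k_{P,f}$ satisfies $k(y,u)-k(y,y)\ge s\delta|y-u|^2/2$ and $A_k\succeq(1-s)\nabla^2\psi$. Thus $\nu$ is nondegenerate, and $\Lambda(k)\ge r\log(1-s)+\log|K|-h(\nu)$. Apply Theorem~\ref{thm:main} and let $s\to0$.
\end{proof}

\end{document}
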